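# Dummy Tuples against Parallel Attacks on Hidden Databases: How Many Queries, in How Many Rounds?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta, Zhang, Das and Chaudhuri proposed inserting dummy tuples to protect aggregates behind a top-$k$ search form. We study how far this idea can go against an attacker who submits queries in $r$ parallel rounds and can tell returned dummies from real tuples. Suppose the tuples have $n$ uniformly random Boolean attributes and one sensitive attribute, and the owner may enlarge the database $L$-fold. Let $k$ and $r\ge2$ be fixed, let the enlarged database have size $2^{n^{o(1)}}$, and let $L$ be superpolylogarithmic in $n$ and the database size.

We construct a defense that hides the sensitive attribute from $n^{(1-o(1))\log L/(r-1)}$ queries, provided that the owner chooses the ranking or that overflowing queries show no tuples. Conversely, $n^{(1+o(1))\log L/\lfloor r/2\rfloor}$ queries break every dummy-insertion defense. This determines the exponent for two rounds, and within a factor of two for every fixed $r$. When overflows show no tuples, we also determine the cost of finding one valid query: it is $n^{(1\pm o(1))\log L/r^2}$.

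## 1. INTRODUCTION

The owner of a hidden database may be willing to show any single tuple and still wish to keep totals secret. Dasgupta et al. [DZDC09] formulated this problem and proposed COUNTER-SAMPLER, which adds dummy tuples so that short queries overflow. They observe that blind guessing works poorly, and that an efficient sampler must use earlier answers to choose later queries. Their analysis then charges the sampler for its queries. It does not charge for the number of times the sampler must wait for an answer.

**Example:** A site limits the number of searches per account, so a competitor opens many accounts and searches from all of them at once. This multiplies its query budget. If the site also delays each answer, however, extra accounts do not speed up a chain of searches in which each depends on the previous one.

Rounds change the nature of the problem. Suppose that $m$ uniformly random tuples with $n$ attributes are padded to $Lm$ tuples. An attacker with unlimited rounds can fix $\log m$ attributes at random and drill down through the $O(L)$ tuples that remain. This takes $O(nL)$ queries and finds a real tuple with constant probability, wherever the dummies are. On such data, superpolynomial protection is therefore possible only against attackers with few rounds.

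**Technical Challenge:** Determine the largest query cost that any placement of dummies can impose on an $r$-round attacker.

**Our Approach:** Our defense applies the high-level packing of [DZDC09] repeatedly around each real tuple, on a secret shrinking chain of attribute sets. Each round lets the attacker pass only one link of the chain.

To limit all other defenses, we give a crawler that keeps two weights per attribute, one for each value. Every two rounds, it multiplies the product of the two weights by a large factor while keeping the total weight on wrong values small. Eventually this determines every attribute.

**Summary of Contributions:** For uniform data, fixed $k$ and $r$, $\log(mL)=n^{o(1)}$ and $L=(\log mn)^{\omega(1)}$, we prove the following query bounds.

| Attacker's goal | Some defense forces | Enough against every defense |
|---|---|---|
| One valid query, when overflows show no tuples | $n^{(1-o(1))\log L/r^2}$ | $n^{(1+o(1))\log L/r^2}$ |
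| A sensitive COUNT within $\pm\varepsilon m$ (fixed $\varepsilon<1/2$, $r\ge2$) | $n^{(1-o(1))\log L/(r-1)}$ | $n^{(1+o(1))\log L/\lfloor r/2\rfloor}$ |

* The defense in the second row also works when overflows show their top $k$ tuples, if the owner chooses the ranking. The attack in that row reads the flags that mark dummies.
* The main technical result needs no assumption on the data. Every Boolean database of at most $N$ distinct tuples can be crawled in $r\ge2$ rounds with $(nN)^{O(1)}n^{\log N/\lfloor r/2\rfloor}$ queries.
* For $m=n^{O(1)}$ and $L=n^{\Theta(1)}$, the best defenses hold a polynomial-query attacker for $\Theta(\sqrt{\log n})$ rounds in the first problem and $\Theta(\log n)$ rounds in the second.

Section 2 gives the model, and Section 3 treats a single valid query. Section 4 presents the defense for aggregates, and Section 5 the general attack. Case studies, related work and final remarks follow in Sections 6 to 8.

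## 2. PRELIMINARIES

### 2.1 Hidden Databases

A database $Y$ is a set of Boolean tuples. The *predicate* $(i,b)$ is the condition $a_i=b$. A *query* $Q$ is a conjunction of predicates, and we identify it with the set of points satisfying it. Contradictory conjunctions are known to be empty and are never sent. The *extensions* of $Q$ are the queries $Q\wedge(i,b)$.

A query *underflows* if $Y\cap Q=\emptyset$. It is *valid* if $1\le|Y\cap Q|\le k$, and then all these tuples are returned. Otherwise it *overflows*. We distinguish two interfaces.

* The **closed** interface only reports the overflow. This models the samplers of [DZDC09], which discard the tuples of an overflowing query.
* The **open** interface also returns the first $k$ tuples of $Y\cap Q$ in a fixed order chosen by the owner.

All our attacks use the closed interface. A defense for the open interface also works for the closed one, under any ranking. We write $\log$ for $\log_2$ and $+$ for addition of Boolean vectors modulo 2.

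### 2.2 Attack: Queries and Rounds

An *$(r,u)$-attacker* submits $r$ batches containing at most $u$ queries in total. Each batch depends on its coins and on the answers to earlier batches. The attacker knows the defense algorithm but not the owner's coins. Its computation is unrestricted.

### 2.3 Defense and Privacy Requirement

Each of $m$ real tuples consists of a *public part* $y\in\{0,1\}^n$ and a searchable *sensitive bit* $a_0$. The data are *$\beta$-random*, for $1/2\le\beta<1$, if all $mn$ public entries are independent and none takes either value with probability above $\beta$. The case $\beta=1/2$ is *uniform* data. The sensitive bits may be assigned by any rule.

A defense with *blow-up* $L$ outputs a superset $Y$ of the real tuples with $|Y|\le Lm$. As in [DZDC09], each returned tuple carries a flag saying whether it is real. We let the attacker read these flags, as an ordinary user can.

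**Definition 2.1:** A defense is *$(r,u,\eta)$-private* if, for every $(r,u)$-attacker and any two rules for the sensitive bits, the attacker's two views have total variation distance at most $\eta$.

For small $\eta$, such an attacker cannot even tell whether COUNT$(a_0=1)$ is $0$ or $m$. The definition does not protect aggregates of the public attributes alone.

### 2.4 Problem Definition

**Problem:** Given $n,m,L,r$, find the largest query budget against which some defense succeeds.

Our theorems hold for finite parameters. We state their asymptotic consequences for fixed $k$ and $\beta$, with $n\to\infty$, in two regimes:

* **(I)** $r$ is fixed, $\log(mL)=n^{o(1)}$, and $L=(\log mn)^{\omega(1)}$.
* **(II)** $m=n^{O(1)}$, $L=n^{\Theta(1)}$, and $r\le\log n$.

A *bin* is a query that fixes exactly the first $\lceil\log m\rceil$ public attributes. The number $J$ of bins satisfies $m\le J<2m$. A uniformly random bin therefore contains at most $L$ tuples of $Y$ in expectation.

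## 3. SINGLE-SAMPLE ATTACK AND DEFENSE

We begin with the first task considered in [DZDC09]: receiving one valid answer from the closed interface.

### 3.1 A Common Ingredient of Both Defenses

Fix an integer $w\ge1$, and put
$$v=w+\lceil\log(k+1)\rceil,\qquad \tau=\lceil v2^v\ln(2n)\rceil .$$
There is a *covering array* $T\subseteq\{0,1\}^n$ with $|T|\le\tau$ that shows every pattern on every $v$ attributes. Indeed, $\tau$ random vectors fail with probability at most $(2n)^v(1-2^{-v})^\tau<1$. After a translation, we may assume $0\in T$. Using $\lceil\log(k+1)\rceil$ unspecified attributes gives the following property.

> **(P)** Suppose $|B|\ge v$ and $Q$ has fewer than $w$ predicates on the attribute set $B$. Then every translate of $T$ has at least $k+1$ distinct restrictions to $B$ that satisfy those predicates.

Next, fix positive integers $\rho,q,g$ with $q\ge v$ and $qg^\rho\le n$. A *hidden chain* is a sequence
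$$[n]=A_0\supseteq A_1\supseteq\dots\supseteq A_\rho ,$$
where $A_j$ is a uniformly random subset of $A_{j-1}$ of size $qg^{\rho-j}$, chosen independently of the data. Let $\mathcal F_j$ consist of $A_1,\dots,A_j$ and all public entries outside $A_j$.

A query *penetrates level $j$* if both of the following hold:

1. It has at least $w$ predicates on $A_j$.
2. Its predicates on $A_{j-1}\setminus A_j$ are satisfied by $y+c$ for some real public part $y$ and some $c\in T$.

A short query is unlikely to meet the first condition, and a long query is unlikely to meet the second.

**Lemma 3.1:** Let the data be $\beta$-random and let $0<\theta\le1$. Given $\mathcal F_{j-1}$, any fixed query penetrates level $j$ with probability at most
$$\delta=(m\tau)^\theta\big((1-\beta^\theta)g\big)^{-w}.$$

*Proof.* Put $\gamma=1-\beta^\theta$. We may assume $\gamma g\ge1$, since otherwise $\delta>1$. Let the query have $f$ predicates on $A_{j-1}$. Exactly $h$ of them lie in $A_j$ with probability at most $\binom fh g^{-h}$.

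Given $A_j$, the entries in $A_{j-1}\setminus A_j$ still have their original distribution. Condition 2 therefore has probability at most
$$\min(1,m\tau\beta^{f-h})\le(m\tau)^\theta(1-\gamma)^{f-h}.$$
The probability of penetration is thus at most
$$(m\tau)^\theta\sum_{h\ge w}(\gamma g)^{-h}\binom fh\gamma^h(1-\gamma)^{f-h}\le\delta.\qquad\blacksquare$$

We will use $q=n^{o(1)}$, $g=\lfloor(n/q)^{1/\rho}\rfloor$, $\rho\le r$ and $\tau\le L$. In both regimes this gives
$$1/\delta\ \ge\ n^{(1-o(1))w/\rho-O(1)}.\tag{1}$$
In regime (I), take $\theta=1/\log(mL)$, so that $(m\tau)^\theta\le2$ and $\gamma=n^{-o(1)}$. In regime (II), take $\theta=1$ and use $w\le\log L=O(\log n)$ and $g\ge\frac12(n/q)^{1/\rho}$.

### 3.2 Finding a Valid Query in Few Rounds

**Theorem 3.2:** Let $n,N\ge2$ and $r\ge1$. There is an $r$-round attack with $(nN)^{O(1)}n^{\log N/r^2}$ queries that receives a valid answer with probability at least $5/8$ on every nonempty $Y\subseteq\{0,1\}^n$ with $|Y|\le N$.

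*Proof.* Let $H=\lceil\log N\rceil+1$. We may assume $r\le H$, since the bound at $r=H$ is already polynomial. Put $E=(H+r)\log n/r^2$.

The *pool* of a nonempty query is the set of attributes on which its tuples are not constant. The answers to its extensions reveal the pool.

*The walk.* Start from the query with no predicates. While the current query overflows, add a uniformly random attribute from its pool with a uniformly random value. Stop after at most $H$ steps. The walk never underflows, and each step halves the expected number of tuples. It therefore ends at an overflowing query with probability at most $N2^{-H}/2\le1/4$.

*One round.* A round starts at a query $Q$ of the walk, with a set $P$ containing its pool. In the first round $P=[n]$, and in later rounds $P$ is the pool itself. Draw $H$ fresh random orderings of $P$ and $H$ fresh random bits.

A sequence $(p_1,\dots,p_\ell)$ of positions names the query that adds to $Q$, for each $e\le\ell$, the $p_e$-th attribute of the $e$-th ordering with the $e$-th bit. Ask $Q$ and every named query with $1\le\ell\le H$ and $\sum_e p_e\le8H\,2^{E/\ell}$. Also ask all their extensions. The number of queries is at most
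$$(2n+1)\sum_{\ell\ge0}2^E\frac{(8H)^\ell}{\ell!}=(2n+1)2^E\exp(8H).$$
Since $2^E\le n^{\log N/r^2+3}$, this is within the budget.

Let $P_e$ be the pool before the $e$-th step of the round. If $e\log(|P|/|P_e|)\le E$, the walk takes the first attribute of the $e$-th ordering that lies in $P_e$, with the $e$-th bit. Otherwise the round ends, and the next one starts with $P=P_e$. This decision depends only on earlier steps, so the walk has the correct distribution.

*The attacker can follow the walk.* The position $p_e$ of the chosen attribute has conditional mean $(|P|+1)/(|P_e|+1)\le|P|/|P_e|$. With probability at least $7/8$, the sum of $p_e|P_e|/|P|$ over the whole walk is therefore at most $8H$. Pools only shrink. On this event, whenever a round takes an $\ell$-th step,
$$p_1+\dots+p_\ell\le8H|P|/|P_\ell|\le8H\,2^{E/\ell}.$$
So every query of the walk has been asked, together with its extensions.

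*The walk ends in time.* Suppose it is unfinished after $r$ rounds. Round $j$ then ended before its step $e_j$, with $\Delta_j=\log(|P|/|P_{e_j}|)$ satisfying $e_j\Delta_j>E$. We have $\sum e_j\le H+r$ and $\sum\Delta_j\le\log n$. Cauchy–Schwarz gives the contradiction
$$r\sqrt E<\sum_j\sqrt{e_j\Delta_j}\le\sqrt{(H+r)\log n}=r\sqrt E.\qquad\blacksquare$$

### 3.3 A Matching Defense

Take a hidden chain with $\rho=r$, $q=v$ and $g\ge2$. Define blocks $B_j=A_j\setminus A_{j+1}$ for $1\le j<r$, and $B_r=A_r$. Each block has at least $v$ attributes.

For every real public part $y$ and all $c_1,\dots,c_r\in T$, insert the point that equals $y+c_j$ on each $B_j$ and equals $y$ elsewhere. Insert it with both values of $a_0$. Since $0\in T$, the result contains the real tuples. Its blow-up is at most $2\tau^r$.

**Theorem 3.3:** With this defense, $\beta$-random data and the closed interface, an $(r,u)$-attacker receives a valid answer with probability at most $u\delta$.

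*Proof.* Fix the attacker's coins and simulate the interface as follows. In round $j$, answer "overflow" if some tuple of $Y$ satisfies the query's predicates outside $A_j$, and answer "underflow" otherwise. These answers are determined by $\mathcal F_j$, so the simulated queries of round $j$ are determined by $\mathcal F_{j-1}$. By Lemma 3.1, with probability at least $1-u\delta$, no query penetrates the level of its round.

On this event all simulated answers are correct. This is clear for underflows. A query answered "overflow" meets condition 2, so it has fewer than $w$ predicates on $A_j$. Applying (P) to $B_j,\dots,B_r$ gives $k+1$ matching tuples. $\blacksquare$

**Corollary 3.4:** Consider uniform data and the closed interface, in either regime.

* (a) Some defense with blow-up $L$ makes a valid answer have probability $o(1)$ for every $r$-round attacker with $n^{(1-o(1))\log L/r^2-O(1)}$ queries.
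* (b) Against every defense with blow-up $L$, an $r$-round attacker with $(nL)^{O(1)}n^{\log L/r^2}$ queries receives a valid answer with probability at least $1/2$.

*Proof.* (a) In regime (II), the claim is vacuous for $r>\sqrt{\log n}$. In all other cases, take the largest $w$ with $2\tau^r\le L$. Then
$$w=\frac{\log L}{r}-O(\log\log(nL))=(1-o(1))\frac{\log L}{r}.$$
Apply (1) and Theorem 3.3 with $u\le1/(n\delta)$.

(b) Choose six distinct random bins, or all bins if there are fewer. They contain no real tuple with probability at most $e^{-3}$. They contain more than $120L$ tuples with probability at most $1/20$. Run Theorem 3.2 inside each bin with $N=120L$. The attack succeeds with probability at least $0.9\cdot5/8>1/2$. $\blacksquare$

## 4. NESTED-PACKING

The defense above multiplies $r$ covering arrays, so each has strength only about $(\log L)/r$. To protect an aggregate, we can allow valid answers as long as they contain only dummies. This lets us take a union of the arrays, each with strength about $\log L$.

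### 4.1 Algorithm NESTED-PACKING

**Algorithm NESTED-PACKING** $(r\ge2,\ w,q,g)$

1. Draw a hidden chain with $\rho=r-1$.
2. For each real public part $y$, place the following points.
   * At each level $j=1,\dots,r-1$: for every $c\in T$, the point equal to $c$ on $A_j$ and to $y$ elsewhere.
   * At level $r$: the $q$ points obtained from $y$ by flipping one attribute of $A_{r-1}$.
   * At level $r+1$: the point $y$ itself.
3. Let $Y$ contain every placed point with both values of $a_0$. Flag all tuples other than the real ones as dummies.
4. Rank tuples by the smallest level at which they were placed, with level 1 first. Break ties lexicographically.

The blow-up is at most $L_0=2((r-1)\tau+q+1)$.

### 4.2 Privacy Guarantee

**Theorem 4.1:** On $\beta$-random data with the open interface, NESTED-PACKING is $(r,u,\eta)$-private for
$$\eta=u\delta+um\beta^{q-k}+m^2L_0\beta^q .$$
Moreover, with probability at least $1-\eta$, an $(r,u)$-attacker sees no real tuple.

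*Proof.* Call a tuple *central* if its public part is real. The ranked set $Y$ does not depend on the sensitive bits; only the flags of central tuples do. Consider the run in which every flag reads "dummy". It agrees with the actual run until a central tuple is returned. It therefore suffices to show that this happens with probability at most $\eta$.

Fix the attacker's coins. Let $Y_j$ consist of the tuples at levels at most $j$. For $j\le r-1$, the ranked set $Y_j$ is determined by $\mathcal F_j$, and it is an initial segment of $Y$. Simulate round $j\le r-1$ by answering from $Y_j$. For every $j\le r$, the simulated queries of round $j$ are then determined by $\mathcal F_{j-1}$.

We exclude three events.

* *A query of some round $j\le r-1$ penetrates level $j$.* By Lemma 3.1, this has probability at most $u\delta$.
* *A query of round $r$ has more than $q-k$ predicates on $A_{r-1}$, and some real $y$ satisfies them.* The entries on $A_{r-1}$ have their original distribution given $\mathcal F_{r-1}$. So this has probability at most $um\beta^{q-k}$.
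* *A real $y$ coincides with a point placed at a level at most $r$.* This requires $y$ to agree on $A_{r-1}$ with a member of $T$ or with a flipped copy of another real tuple. So it has probability at most $m\cdot mL_0\cdot\beta^q$.

Suppose that none of these events occurs. Let $Q$ be a query of round $j\le r-1$. There are two cases.

If no real $y$ satisfies the public predicates of $Q$ outside $A_j$, then no point placed at level $j$ or later satisfies $Q$. Hence $Y\cap Q=Y_j\cap Q$.

Otherwise $Q$ meets condition 2 with $c=0$, so it has fewer than $w$ predicates on $A_j$. By (P), it matches at least $k+1$ tuples of $Y_j$. Hence $Y$ and $Y_j$ both overflow and return the same $k$ tuples.

The simulation is thus exact through round $r-1$. These rounds return only tuples of $Y_{r-1}$, none of which is central.

Finally, suppose a query of round $r$ matches a central tuple. It leaves at least $k$ attributes of $A_{r-1}$ unspecified. Flipping these one at a time gives $k$ matching tuples that are ranked ahead of the central tuple. So the central tuple is not returned. $\blacksquare$

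### 4.3 Number of Inserted Dummy Tuples

**Corollary 4.2:** Let $r\ge2$ and let the data be $\beta$-random. In either regime, NESTED-PACKING with blow-up at most $L$ is $(r,u,o(1))$-private on the open interface for
$$u=n^{(1-o(1))\log L/(r-1)-O(1)}.$$

*Proof.* Take the largest $w$ with $4r\tau\le L$. Then $w=\log L-O(\log\log(nL))=(1-o(1))\log L$. Take
$$q=\left\lceil\frac{3(\log m+\log L\log n)}{\log(1/\beta)}\right\rceil .$$
In both regimes $q=n^{o(1)}$ and $q=L^{o(1)}$. For large $n$ we therefore have $L_0\le L$, and also $q\ge v$.

Let $u=\lfloor1/(n\delta)\rfloor$, which has the claimed size by (1). Since $u\le g^w\le n^{\log L}$ and $\beta^q\le m^{-3}n^{-3\log L}$, all three terms of $\eta$ tend to zero. $\blacksquare$

## 5. BATCH-CRAWLER

We now show that no defense improves the leading term of this exponent by more than a factor of two.

**Theorem 5.1:** Let $n,N\ge2$ and $s\ge1$. There is a $2s$-round algorithm with $(nN)^{O(1)}n^{\log N/s}$ queries that retrieves all of any $Y\subseteq\{0,1\}^n$ with $|Y|\le N$, with probability at least $1-1/N$. The implied constant is absolute, and the choice of queries depends only on which earlier queries underflow.

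### 5.1 Algorithm BATCH-CRAWLER

We may assume $s\le\lceil\log n\rceil$, since the bound at that value is already polynomial. Put
$$t=2+\frac{\log n}{s},\qquad\lambda=\ln(8nN),\qquad M=\lceil8(nN+3)e^{8\lambda}N^t\rceil .$$

A *cell* is a query $C$ with positive weights $\pi(i,0),\pi(i,1)$ for each attribute $i$ that $C$ leaves free. Its *error* at a point $y\in C$ is the total weight on wrong values:
$$W(C,y)=\sum_{i\text{ free}}\pi(i,1-y_i).$$

The algorithm starts with one cell, the whole cube, with all weights equal to $\lambda/n$. It runs $s$ phases. Each phase takes two rounds and processes all current cells in parallel, as follows.

**Step 1: Probe (first round).** Draw $M$ independent conjunctions $P$. Each contains every predicate $(i,b)$ on a free attribute independently, with probability $1-e^{-\pi(i,b)}$. Ask all extensions of each $C\wedge P$.

Then choose any nonempty $K\subseteq C$ with $|K|\le N$ that meets every one of these queries that did not underflow. The set $Y\cap C$ qualifies whenever it is nonempty. The attacker will use counts in $K$ in place of the counts that the interface withholds.

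**Step 2: Build a tree (no queries).** Process the free attributes in increasing order. Each node of the tree carries a nonempty set $S\subseteq K$, and the root carries $K$. At attribute $i$, let $z_b$ be the fraction of $S$ with $a_i=b$.

If some $z_b=1$, create a single child that fixes $a_i=b$ and keeps $S$. Otherwise put
$$x_b=\pi(i,b)(1-z_b)z_b^{-t},$$
and *mark* each value $b$ with probability $1-e^{-x_b}$, using fresh independent coins.

* If some value is marked, create two children, fixing $a_i=0$ and $a_i=1$. A marked value $b$ receives the set $S\cap(i,b)$ and the *share* $z_b^t$. An unmarked value $b$ keeps $S$ and receives the share $1-z_{1-b}^t$.
* If neither value is marked, create a single child that keeps $S$ and leaves $i$ free, with new weights
$$\pi'(i,1-b)=(1-z_b)x_b\qquad(b=0,1).$$

The leaves are pairwise disjoint cells inside $C$. The *mass* of a leaf is the product of the shares on its path. The shares of two siblings sum to at most one, so the masses of all leaves sum to at most one.

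**Step 3: Verify (second round).** Ask every leaf of mass at least $N^{-t}e^{-64\lambda}$. The leaves that do not underflow are *kept* as the cells of the next phase.

Kept cells are disjoint and meet $Y$, so there are at most $N$ of them. We abort if more are kept or if no set $K$ exists, which can happen only when $|Y|>N$. A phase therefore always uses at most
$$N\big(2nM+N^te^{64\lambda}\big)=(nN)^{O(1)}n^{\log N/s}\tag{2}$$
queries.

### 5.2 Analysis of One Phase

Whenever an attribute remains free, the product of its weights grows:
$$\pi'(i,0)\pi'(i,1)=z_0z_1x_0x_1=\pi(i,0)\pi(i,1)(z_0z_1)^{2-t}\ge n^{2/s}\,\pi(i,0)\pi(i,1).\tag{3}$$
Here we used $z_0z_1\le1/4$. The next lemma shows that the error nevertheless stays small.

**Lemma 5.2:** Suppose a phase starts with a cell $C$ and a tuple $y\in Y\cap C$ such that $W(C,y)\le8\lambda$. With probability at least $1/2$, the tuple $y$ lies in a kept cell of error at most $8\lambda$. If the phase is the last one, then with probability at least $1/2$, it lies in a kept cell with no free attribute.

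*Proof.* Follow $y$ down the tree. It reaches a leaf unless it *falls off*, which happens at a node whose only child fixes $a_i=1-y_i$. We bound five failure probabilities by $1/8$ each.

**(a) The set $K$ imitates $Y$ near $y$.** Let $P_y$ contain each predicate $(i,y_i)$ on a free attribute independently, with probability $1-e^{-\pi(i,y_i)}$. For $S\subseteq C$, define
$$G(S)=\Pr\big[S\cap P_y\cap(j,y_j)=\emptyset\text{ for some free attribute }j\big].$$

A probe is satisfied by $y$ with probability $e^{-W(C,y)}\ge e^{-8\lambda}$. Conditioned on this, it is distributed as $P_y$. If the event defining $G(S)$ then occurs, some query of Step 1 contains $y$ and misses $S$. That query does not underflow, so $S$ cannot be chosen as $K$.

There are at most $2^{nN}$ candidates for $K$. Each candidate $S$ with $G(S)\ge N^{-t}/8$ survives all $M$ probes with probability at most $e^{-(nN+3)}$. Except with probability $1/8$, we therefore have $G(K)<N^{-t}/8$. From now on, fix such a $K$.

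**(b) The tuple rarely falls off.** Number the free attributes $1,2,\dots$. Let $F_i(S)$ be the probability of falling off when starting at attribute $i$ with set $S$. This is well defined, because along the path of $y$ the set changes only when the value $y_i$ is marked.

Define $G_i(S)$ like $G(S)$, but include in $P_y$ only attributes numbered at least $i$. The attribute $j$ still ranges over all free attributes. Shrinking $S$ can only increase $G_i(S)$. We claim that, for every nonempty $S$,
$$F_i(S)\le|S|^tG_i(S).$$

We use backward induction on $i$. After the last attribute, the left side is zero. At attribute $i$, write $z=z_{y_i}$. If $z=0$, then $G_i(S)=1$ and the claim holds. If $z=1$, both sides equal their values at $i+1$.

Otherwise, put $p=1-e^{-x_{y_i}}$ and $\alpha=1-e^{-\pi(i,y_i)}$. Since $x_{y_i}\le z^{-t}\pi(i,y_i)$, concavity of $1-e^{-x}$ gives $pz^t\le\alpha$. Let $S'=S\cap(i,y_i)$, so that $|S'|=z|S|$. Write $G'=G_{i+1}(S')$ and $G''=G_{i+1}(S)$, so that $G'\ge G''$. Then
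$$\begin{aligned}
F_i(S)&=pF_{i+1}(S')+(1-p)F_{i+1}(S)\\
&\le|S|^t\big(pz^tG'+(1-pz^t)G''\big)\\
&\le|S|^t\big(\alpha G'+(1-\alpha)G''\big)=|S|^tG_i(S).
\end{aligned}$$
This proves the claim. So $y$ falls off with probability at most $N^tG(K)<1/8$.

In the remaining parts, all sums run along the path of $y$ and stop if it falls off.

**(c) Its leaf has enough mass.** At a node where $y_i$ is marked, the size of $S$ is multiplied by $z_{y_i}$. The set $S$ stays nonempty, so the shares at these nodes have product at least $N^{-t}$.

Any other share on the path occurs only if the wrong value $b=1-y_i$ is marked, which has probability at most $x_b$. Given the path so far, the expected contribution of such a share to $-\ln(\text{mass})$ is at most
$$x_b\ln\frac1{1-z_b^t}\le\pi(i,b)\frac{1-z_b}{1-z_b^t}\le\pi(i,b).$$
These contributions have expected sum at most $W(C,y)\le8\lambda$. By Markov's inequality, their sum exceeds $64\lambda$ with probability at most $1/8$.

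**(d) The new error is small.** At a node with $0<z_{y_i}<1$, write $z=z_{y_i}$ and $x=x_{y_i}$. Attribute $i$ remains free with probability at most $e^{-x}$, and it then contributes $(1-z)x$ to the new error. Its expected contribution is at most
$$xe^{-x}(1-z)\le(1-e^{-x})\ln(1/z).$$
The right side is exactly the expected decrease of $\ln|S|$ at this node. The total decrease is at most $\ln N\le\lambda$. So the new error exceeds $8\lambda$ with probability at most $1/8$.

**(e) The last phase fixes every attribute.** In phase $s$, applying (3) a total of $s$ times gives
$$x_0x_1\ge z_0z_1x_0x_1\ge n^2(\lambda/n)^2=\lambda^2$$
at every node where marks are drawn. The attribute remains free with probability $e^{-x_0-x_1}\le e^{-2\lambda}\le1/(8n)$. So some attribute on the path remains free with probability at most $1/8$.

Parts (a), (b), (c) and (d) prove the first statement. Parts (a), (b), (c) and (e) prove the second. $\blacksquare$

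**Proof of Theorem 5.1.** Every $y\in Y$ has error $\lambda$ in the initial cell. By Lemma 5.2, with probability at least $2^{-s}\ge1/(2n)$, the last round asks the query that specifies $y$ completely. This query is valid and returns $y$.

Run $\lceil4n\ln N\rceil$ independent copies in parallel. Each tuple is missed with probability at most $N^{-2}$. A union bound and (2) finish the proof. $\blacksquare$

### 5.3 Breaking Every Defense

**Corollary 5.3:** Fix $\varepsilon>0$. Let the data be uniform, with $m\le2^n$, and let $r\ge2$. There is an $r$-round attack with
$$(nL)^{O_\varepsilon(1)}\,n^{\log L/\lfloor r/2\rfloor}$$
queries that, against every defense with blow-up $L$, estimates any given COUNT of the real tuples within $\pm\varepsilon m$ with probability at least $0.7$.

*Proof.* Draw $h=\lceil40/\varepsilon^2\rceil$ independent uniform bins, and put $N=\lceil10hL\rceil$. With probability at least $0.9$, the bins together contain at most $N$ tuples. Crawl them in parallel by Theorem 5.1 with $s=\lfloor r/2\rfloor$. On this event, some crawl fails with probability at most $h/N\le0.1$.

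Using the flags, count the real tuples that satisfy the selection condition in each sampled bin. Output $J/h$ times the total. With exact bin counts, this estimator is unbiased given the data. Writing $R$ for the set of real tuples, its mean squared error is at most
$$\frac Jh\,\mathbb E\sum_{\text{bins }B}|R\cap B|^2\le\frac Jh\Big(m+\frac{m^2}J\Big)\le\frac{4m^2}h .$$
Its error therefore exceeds $\varepsilon m$ with probability at most $0.1$. $\blacksquare$

In regime (I), the factor $(nL)^{O(1)}$ is $n^{o(\log L)}$. Corollaries 3.4, 4.2 and 5.3 thus give the table in Section 1.

## 6. CASE STUDIES

**Two rounds:** On uniform data in regime (I), the best protection of a sensitive COUNT against two rounds is $n^{(1\pm o(1))\log L}$ queries. NESTED-PACKING attains it.

**Polynomial budgets:** Consider uniform data in regime (II). For every budget $n^c$, there is a $c'>0$ such that NESTED-PACKING withstands $\lfloor c'\log n\rfloor$ rounds. Conversely, $O(\log n)$ rounds and polynomially many queries break every defense. For receiving one valid answer from the closed interface, the corresponding threshold is $\Theta(\sqrt{\log n})$. So an owner who tries to deny all valid answers can hold out for only about the square root of the number of rounds for which an aggregate can be protected.

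**COUNTER-SAMPLER:** Lemma 4.1 of [DZDC09] states a cost of $4(b-d)/3$ queries per sample. Here $d\ge\log m+1$, and the defense aims to leave no valid query with fewer than $b$ predicates. Repeatedly passing to the smaller side of a nonconstant attribute shows that this aim requires $Lm\ge2^b$. The stated cost is then $O(\log L)$ per sample. That lemma concerns samplers with unlimited rounds, so our quasipolynomial guarantee does not replace it. Our guarantee shows what the same blow-up can achieve once rounds are limited.

## 7. RELATED WORK

The problem, the flags, and the two devices of packing and neighbor insertion come from [DZDC09]. Random drill-down is due to [DDM07]. Later work estimates aggregates without uniform samples [DJJ+10] and defends by generalizing attribute values [JZMD11]. Sheng et al. [SZTJ12] give query-optimal crawlers. To our knowledge, none of these papers gives a trade-off between queries and rounds.

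Two cases of Theorem 5.1 have simple proofs. The two-round case follows from the Sauer–Shelah lemma after asking all queries with at most $\lfloor\log N\rfloor+1$ predicates. The case of $O(\log n)$ rounds follows by standard divide and conquer on the attributes. With $r$ rounds, that method costs $nN^{O(n^{1/r})}$ queries, and Theorem 5.1 reduces the exponent of $N$ to $O(1+\log n/r)$. Tate and Grochow [TG25] study the computational complexity of reconstructing a set from its projections. Reconstruction in few rounds has also been studied with a different oracle, nearest-neighbor queries [PW24, NN26].

Section 3 builds on Karp, Upfal and Wigderson [KUW88]. From their work we take the argument that each round either makes many steps or shrinks the pool, and the use of hidden random sets that are revealed one per round. Anari, Gao and Rubinstein [AGR24] use codes on hidden blocks to prove an $\tilde\Omega(n^{1/3})$ round lower bound for parallel sampling, and the product construction of Section 3.3 follows that pattern. Their bound allows exponentially large sets, whereas here the size of the set is the resource being measured.

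The covering-array bound is classical [KS73]. The crawler draws on halving and multiplicative weights [LW94], and on Kraft's inequality. We believe that its update rule and analysis, and the trade-offs proved here, are new.

## 8. FINAL REMARKS

For independent Boolean data in the stated regimes, dummy tuples can impose a quasipolynomial cost on attackers with few rounds. For uniform data, no placement improves the leading term of our exponent by more than a factor of two.

For $r\ge3$, we have not determined the constant between $1/(r-1)$ and $1/\lfloor r/2\rfloor$. Our results are asymptotic: the defenses need a large blow-up, and we have not optimized the polynomial factors or the running time of the attacks. Defenses for correlated attributes, and tight bounds for attackers who cannot read the flags, are not addressed here.
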